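# Simultaneous diagonalizability of quadratic forms and curves through their nonreal eigenvalues

Claude

*Autonomous unpublished manuscript*

**Abstract.** Real quadratic forms that are simultaneously diagonalizable via congruence (SDC) over $\mathbb C$ fail to be SDC over $\mathbb R$ when they have nonreal joint eigenvalues. Wang and Jiang showed that for two forms with simple eigenvalues, one additional variable removes this obstruction. We ask how many variables are needed for more forms, and show that the answer is governed by algebraic curves through the nonreal eigenvalues. A commuting triple with simple eigenvalues becomes almost SDC (ASDC) after adding $d$ variables if and only if its nonreal eigenvalues lie on a real plane curve of degree $d$ that has a real point. For $s+1$ forms with $k$ conjugate pairs of eigenvalues, the general and worst-case numbers of additional variables are both $\Theta_s(k^{1-1/s})$. As an application, we construct a commuting set with real eigenvalues that is ASDC over $\mathbb C$ but not over $\mathbb R$. Thus polynomial equations and reality of eigenvalues cannot characterize the ASDC property.

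## 1 Introduction

This paper determines the cost, in additional variables, of the nonreal eigenvalues of a set of quadratic forms.

Write $\mathbb S^n$ for the real symmetric $n\times n$ matrices. A set $\mathcal A\subseteq\mathbb S^n$ is SDC if a single real congruence makes all of its members diagonal. Wang and Jiang [17] introduced two relaxations. The set is *almost SDC* (ASDC) if it is a limit of SDC sets. It is *$d$-restricted SDC* ($d$-RSDC) if its members are the top-left blocks of an SDC set in $\mathbb S^{n+d}$. We study the numbers
$$r(\mathcal A)=\min\{d\ge0:\ \mathcal A\text{ is $d$-RSDC}\},\qquad a(\mathcal A)=\min\{d\ge0:\ \mathcal A\oplus0_d\text{ is ASDC}\}.$$

### 1.1 Motivation

If the quadratic parts of a quadratically constrained quadratic program (QCQP) form the set $\mathcal A$, then the program can be made diagonal with $r(\mathcal A)$ additional variables. If arbitrarily small perturbations are allowed, $a(\mathcal A)$ variables suffice.

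Suppose $S\in\operatorname{span}(\mathcal A)$ is invertible. Two failures of the SDC property survive small perturbations: the matrices in $S^{-1}\mathcal A$ may fail to commute, and they may have nonreal eigenvalues. The first can be expensive, because a commutator of rank $\rho$ can force $\rho/2$ additional variables [17, Theorem 6]. The second appears cheap. For a pair with simple eigenvalues, one variable handles all $k$ conjugate pairs at once [17, Theorem 4].

Does this remain true for three or more commuting forms? Treating the conjugate pairs separately gives $r\le k$, and continuity of eigenvalues gives $a\ge1$. No polynomial equation can improve the lower bound, since these forms are already diagonalizable over $\mathbb C$.

The joint eigenvalues of $s+1$ forms are points of $\mathbb P^s$. We will see that one variable suffices for a pair because its eigenvalues lie on $\mathbb P^1$, a curve of degree one.

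### 1.2 Main contributions and outline

In the next four items, $\mathcal A=\{A_0,\dots,A_s\}$ is commuting with simple joint eigenvalues, and $Z\subseteq\mathbb P^s$ is the set of its $2k$ nonreal joint eigenvalues.

- In Section 2, we make these terms precise and reduce the problem to one about $Z$.
- In Section 3, we show that $\mathcal A$ is $d$-RSDC whenever $Z$ lies on a curve of degree $d$ whose real points are Zariski dense (Theorem 1).
- In Section 4, we prove our main result. For a triple with $k\geq1$, the number $a(\mathcal A)$ *equals* the least degree of a nonzero real form that vanishes on $Z$ and at some real point (Theorem 2). For general $Z$, this also determines $r(\mathcal A)$ exactly, and both numbers are $2\sqrt k+O(1)$.
- In Section 5, we bound $a(\mathcal A)$ from below in terms of the Hilbert function of $Z$ (Theorem 3). This gives the sharp order $k^{1-1/s}$ for every fixed $s$ (Theorem 4).
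- In Section 6, we construct a commuting set with *real* eigenvalues that satisfies every polynomial equation valid for SDC sets but is not ASDC (Theorem 5).

We do not determine the optimal constants for $s\ge3$, nor the value of $r$ for every special configuration $Z$.

### 1.3 Related work

**Relaxations of the SDC property.** Wang and Jiang [17] characterize the ASDC pairs and the nonsingular ASDC triples. The triples $\mathcal A\oplus0_d$ studied here are singular, so that characterization does not cover them. Their obstructions for singular triples and for septuples come from the rank of a commutator and the dimension of an algebra, and both persist over $\mathbb C$. Other relaxations are studied in [7].

**Real and complex tensor rank.** For nonsingular $\mathcal A$, the numbers $n+r(\mathcal A)$ and $n+a(\mathcal A)$ are the real partially symmetric rank and border rank of the tensor with slices $A_j$. The rank of tensors with two slices is classical [9]. Strassen's commutator bound [16], its Pfaffian form [5], and the results on commuting extensions in [10] give no positive lower bound on $a$ or $r$ for commuting sets.

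The closest earlier result in spirit is due to Ballico and Bernardi [2]. If the real and complex Waring ranks of a form of degree $e$ differ and sum to at most $3e-1$, then the two decompositions agree outside a line, a conic, or two lines. Real elliptic curves are used to study real identifiability in [1]. Our results involve curves of every degree and apply to border rank.

**Sources of the methods.** Section 3 is a variant of the evaluation and interpolation method of Chudnovsky and Chudnovsky [6]. The symplectic linear algebra in Section 4 is modeled on Barth's treatment of nets of quadrics [3], and the resulting curve is analogous to Livšic's discriminant curve of two commuting operators [12]. Section 5 combines Kneser's theorem for codes [14] with Petridis's proof of Plünnecke's inequality [15]; see [11] for linear versions of the latter.

### 1.4 Notation

We regard sets of matrices as indexed tuples and identify symmetric matrices with quadratic forms. Transposes never include conjugation, and $\mathrm i$ is the imaginary unit. We write $\mathbb P^s$ for complex projective space.

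For a finite set $Z\subseteq\mathbb P^s$, the Hilbert function $H_Z(t)$ is the number of independent conditions that $Z$ imposes on forms of degree $t$. A statement holds for *general* $Z=\{z_1,\bar z_1,\dots,z_k,\bar z_k\}$ if it holds outside a proper Zariski closed subset of $(\mathbb P^s)^{2k}$. Such $Z$ are dense among all configurations of $k$ conjugate pairs.

## 2 Preliminaries

Call $\mathcal A=\{A_0,\dots,A_s\}\subseteq\mathbb S^n$ *nonsingular* if its span contains an invertible matrix. Say that $\mathcal A$ is *represented by $N$ squares* if there are $p_b\in\mathbb R^{s+1}$ and $\ell_b\in\mathbb R^n$ such that
$$x^\intercal A_jx=\sum_{b=1}^Np_{b,j}\,(\ell_b^\intercal x)^2\qquad(0\le j\le s).\tag{1}$$
Equivalently, $A_j=L^\intercal D_jL$ with $L\in\mathbb R^{N\times n}$ and $D_j$ real and diagonal. By rescaling the $\ell_b$, which may be zero, we may always take the $p_b$ to be unit vectors.

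The following lemma is essentially contained in [17, Section 5].

**Lemma 1.** *Let $\mathcal A$ be nonsingular. Then $r(\mathcal A)\le d$ if and only if $\mathcal A$ is represented by $n+d$ squares, and $a(\mathcal A)\le d$ if and only if $\mathcal A$ is a limit of sets represented by $n+d$ squares. In particular, $a(\mathcal A)\le r(\mathcal A)$.*

*Proof.* Both forward implications follow by taking top-left blocks. If $A_j=L^\intercal D_jL$, nonsingularity forces $\operatorname{rank}L=n$, and completing $L$ to an invertible matrix gives an SDC extension. If $\mathcal A$ is a limit of sets $\{L^\intercal D_jL\}$, approximate each square matrix $(L\ \ 0)$ by invertible matrices. ∎

**Definition 1.** The set $\mathcal A$ is *commuting* if $S^{-1}\mathcal A$ consists of commuting matrices for some invertible $S\in\operatorname{span}(\mathcal A)$. It is *simple* if, moreover, $S^{-1}\mathcal A$ has $n$ distinct joint eigenvalues.

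Let $\mathcal A$ be simple and write $S=\sum\sigma_jA_j$. Its joint eigenvalues lie on the real affine hyperplane $\sigma^\intercal\lambda=1$. They therefore define $n$ distinct points of $\mathbb P^s$, which we call the *spectrum* of $\mathcal A$. Eigenvectors for distinct joint eigenvalues are $S$-orthogonal. Hence a matrix $P$ of joint eigenvectors satisfies
$$P^\intercal A_jP=\operatorname{Diag}(z_{1,j},\dots,z_{n,j}),\tag{2}$$
where the vectors $z_i$ represent the spectrum. The spectrum does not depend on $S$, since it records the linear factors of $\det(\sum u_jA_j)$.

Let $Z=\{z_1,\bar z_1,\dots,z_k,\bar z_k\}$ be the nonreal part of the spectrum. Choosing the eigenvectors to be real or in conjugate pairs gives the following normal form.

**Observation 1.** *A simple set is congruent over $\mathbb R$ to the direct sum of a diagonal set and the set $\mathcal A_Z$ of forms*
$$w\longmapsto2\operatorname{Re}\sum_{i=1}^kz_{i,j}w_i^2\qquad(w\in\mathbb C^k\cong\mathbb R^{2k},\quad0\le j\le s).\tag{3}$$

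Rescaling $z_i$ amounts to rescaling $w_i$, so $\mathcal A_Z$ depends only on $Z$, up to congruence. Every finite conjugation-invariant set $Z$ without real points arises in this way.

## 3 The RSDC property along a real curve

In this section, we obtain representations (1) from the residue theorem.

### 3.1 Facts about curves

Let $X$ be a smooth irreducible projective curve of genus $g$. We use two known results. A divisor on a real curve is *real* if it is invariant under conjugation.

**Proposition 1** (see [8, Section 4]). *Suppose $X$ is real and $X(\mathbb R)\ne\emptyset$. A real canonical divisor has even degree on each connected component of $X(\mathbb R)$. Every real divisor with even degree on each component is linearly equivalent over $\mathbb R$ to twice a real divisor.*

**Proposition 2** ([13, Proposition 2.1]). *Every divisor class of degree $2g-2$ on $X$ equals $2\theta$ for some class $\theta$ that is not effective.*

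The class in Proposition 2 need not be real. The next lemma, whose proof follows that of [13, Corollary 2.3], removes this difficulty.

**Lemma 2.** *Let $c$ be a class of degree $2g-3$. For all but finitely many $y\in X$, no class $\theta$ with $2\theta=c+y$ is effective.*

*Proof.* The case $g=0$ is clear. For $g\ge1$, let
$$T=\{(y,\theta)\in X\times\operatorname{Pic}^{g-1}(X):\ 2\theta=c+y\}.$$
This is the pullback of the doubling cover of the Jacobian along an Abel–Jacobi map. That map is surjective on fundamental groups, so $T$ is a connected unramified cover of $X$, and hence an irreducible curve. The locus in $T$ where $\theta$ is effective is Zariski closed. It is a proper subset by Proposition 2, so it is finite. ∎

### 3.2 The construction

**Theorem 1.** *Let $\mathcal A$ be simple. Suppose $Z$ lies on a curve $\Gamma\subseteq\mathbb P^s$ of degree $d$, each of whose irreducible components has infinitely many real points. Then $\mathcal A$ is $d$-RSDC.*

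*Proof.* Each component of $\Gamma$ equals its conjugate. Assign each conjugate pair in $Z$ to a component containing it. Numbers of squares add under direct sums, so we may assume that $\Gamma$ is irreducible, $\mathcal A=\mathcal A_Z$, and $n=2k>0$.

Let $X\to\Gamma$ be the normalization. It is a real curve with real points, of some genus $g$. Lift $Z$ to $k$ conjugate pairs on $X$, still denoted by $Z$. Choose a real linear form $h$ with no zero on $Z$, and let $H$ be its divisor on $X$. The functions $\xi_j=x_j/h$ satisfy $\operatorname{div}\xi_j\ge-H$.

The number of components of $X(\mathbb R)$ on which $H$ has odd degree is at most $d$ and is congruent to $d$ modulo $2$. We can therefore choose a set $Y$ of $n+d$ distinct real points, disjoint from $H$, with the same parity as $H$ on each component.

Let $K$ be a real canonical divisor. Then $K+Y-Z-H$ has degree $2g-2$. By Lemma 2, after moving one point of $Y$ along its component, we may assume that no half of this class is effective.

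By Proposition 1, there are a real divisor $M$ and a real meromorphic differential $\eta$ such that
$$\operatorname{div}\eta=2M+H-Z-Y.$$
We may take $M$ disjoint from $Z\cup Y$. Note that $\deg M=n+g-1$ and $2(M-Z)\sim K+Y-Z-H$.

Let $W$ be the space of real rational functions $f$ with $\operatorname{div}f\ge-M$. By Riemann–Roch, $\dim_{\mathbb R}W\ge n$. As the class of $M-Z$ is not effective, the map
$$W\to\mathbb C^k,\qquad f\mapsto(f(z_1),\dots,f(z_k)),$$
is injective. It is therefore a real linear isomorphism.

For $f\in W$, the differential $\xi_jf^2\eta$ has at most simple poles, all in $Z\cup Y$. Put $\rho_p=\operatorname{Res}_p\eta$, which is nonzero for $p\in Z\cup Y$. The residue theorem gives
$$2\operatorname{Re}\sum_{i=1}^k\rho_{z_i}\xi_j(z_i)f(z_i)^2=-\sum_{y\in Y}\rho_y\xi_j(y)f(y)^2\qquad(0\le j\le s).$$
The left side is (3), because the vector $\rho_{z_i}\xi(z_i)$ represents the point $z_i$. The right side is a representation by $n+d$ real squares. ∎

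For $\Gamma=\mathbb P^1$, this recovers the $1$-RSDC property of simple pairs [17, Theorem 4]. For $s\ge2$, we will use the following standard source of curves.

**Lemma 3.** *Let $s\ge2$, $t\ge1$ and $m\le\binom{t+s}s-(s-1)$. Given $m$ general points of $\mathbb P^s$, a general choice of $s-1$ forms of degree $t$ vanishing on them cuts out a smooth irreducible curve of degree $t^{s-1}$.*

*Proof.* Consider the configurations of $m$ points that impose independent conditions in degree $t$. Over this irreducible base, the tuples of forms vanishing on the points form a vector bundle. Cutting out a smooth complete intersection is an open condition on this bundle, so it suffices to find one example.

Take any smooth complete intersection of this type. It is connected, and hence irreducible. Forms of degree $t$ restrict to a space of dimension $\binom{t+s}s-(s-1)$ on it, so $m$ general points on it impose independent conditions. ∎

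## 4 The ASDC property of padded symmetric triples

We now characterize when a simple triple becomes ASDC after padding with zeros.

**Theorem 2.** *Let $\mathcal A=\{A_0,A_1,A_2\}\subseteq\mathbb S^n$ be simple and let $d\ge1$. Then $\mathcal A\oplus0_d$ is ASDC if and only if some nonzero real ternary form of degree $d$ vanishes on $Z$ and at a point of $\mathbb P^2(\mathbb R)$.*

**Example 1.** Let $k\ge3$. If $Z$ lies on the conic $x_1^2+x_2^2=x_0^2$, then $a(\mathcal A)=2$. If $Z$ lies on $x_1^2+x_2^2=-x_0^2$, then $a(\mathcal A)=3$. In the second case the only conic through $Z$ has no real point, and we must add a line to it.

### 4.1 Two facts from symplectic linear algebra

Equip $\mathbb C^{2N}$ with the symplectic form given by $J=\left(\begin{smallmatrix}0&I\\-I&0\end{smallmatrix}\right)$ in the basis $e_1,\dots,e_N,f_1,\dots,f_N$. Let $\mathrm{LG}(N)$ be the compact connected manifold of Lagrangian subspaces.

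**Lemma 4.** *Suppose $R_\nu\in\mathbb C^{2d\times n}$ and $R_\nu^\intercal JR_\nu\to0$. Then there are $G_\nu\in\mathrm{Sp}(2d,\mathbb C)$ with $G_\nu R_\nu\to0$.*

*Proof.* Put $c_\nu=\inf_G\|GR_\nu\|$, and suppose that $c_\nu\ge c>0$ along a subsequence. We may assume $\|R_\nu\|\le2c_\nu$ and $R_\nu/\|R_\nu\|\to R$. Then $R^\intercal JR=0$, so the range of $R$ lies in a Lagrangian.

Scale that Lagrangian by $1/4$ and a complementary Lagrangian by $4$. This gives a symplectic $G$ with $\|GR\|=1/4$. For large $\nu$ we get $\|GR_\nu\|<\|R_\nu\|/2\le c_\nu$, a contradiction. ∎

The next lemma expresses the classical fact that $\pi_3(\mathrm{Sp}/\mathrm U)=\mathbb Z/2$.

**Lemma 5.** *Let $\Lambda'$ be a Lagrangian in $\operatorname{span}\{e_i,f_i:i\ge2\}$. The map*
$$S^3\to\mathrm{LG}(N),\qquad(\alpha,\beta)\mapsto\mathbb C(\alpha e_1+\beta f_1)\oplus\Lambda',$$
*is not null-homotopic.*

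*Proof.* By connectedness, we may take $\Lambda'=\operatorname{span}\{e_2,\dots,e_N\}$. If the columns of $F$ form an orthonormal basis of a Lagrangian, then $u(F)=(F\ \ J\bar F)$ is unitary. Moreover, $u(Fh)=u(F)\operatorname{Diag}(h,\bar h)$ for $h\in\mathrm U(N)$.

Let $F_0=(\alpha e_1+\beta f_1,e_2,\dots,e_N)$. Up to constant signed permutations, $u(F_0)$ is the standard inclusion $\mathrm{SU}(2)\to\mathrm U(2N)$. It therefore generates $\pi_3(\mathrm U(2N))=\mathbb Z$.

If our map extended over the ball, we could choose a continuous orthonormal frame $F$ over the ball. On the sphere, $F=F_0h$ for some $h:S^3\to\mathrm U(N)$. Then $0=[u(F_0)]+[h]+[\bar h]$ in $\pi_3(\mathrm U(2N))$. Since $[\bar h]=\pm[h]$, the right side is odd, a contradiction. ∎

### 4.2 Proof of Theorem 2

$(\Leftarrow)$ Let $f$ be a real form of degree $d$ vanishing on $Z$ and at a real point $q$. Approximate $f$ by real forms $f_\nu$ that vanish at $q$ and define smooth curves. These curves are irreducible and have infinitely many real points.

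Each point of $Z$ is a limit of zeros of the $f_\nu$, as one sees by restricting to a general line through it. Thus $Z$ is a limit of configurations $Z_\nu$ of $k$ conjugate pairs on these curves. By Theorem 1, each $\mathcal A_{Z_\nu}$ is $d$-RSDC. Observation 1 and Lemma 1 now give $a(\mathcal A)\le d$.

$(\Rightarrow)$ Put $N=n+d$. By Lemma 1, $A_j=\lim_\nu L_\nu^\intercal D_{j,\nu}L_\nu$. We may assume that the unit vectors $p_{b,\nu}$ in (1) converge for each $b$. We will extract the required form from a limit of Plücker vectors.

**Step 1: Commuting extensions.** Replacing the $A_j$ by invertible real linear combinations changes coordinates on $\mathbb P^2$. We may thus assume that the line $x_0=0$ avoids both the spectrum and the limits of the $p_{b,\nu}$. In affine coordinates, the spectrum consists of distinct points $z_i=(x_i,y_i)\in\mathbb C^2$, and
$$p_{b,\nu}\in\mathbb R^2,\qquad p_{b,\nu}\to q_b\in\mathbb R^2\qquad(1\le b\le N).$$
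Both $A_0$ and, for large $\nu$, $D_{0,\nu}$ are invertible.

Scale $P$ in (2) so that $P^\intercal A_0P=I_n$. There are complex matrices $P_\nu\to P$ with $(L_\nu P_\nu)^\intercal D_{0,\nu}(L_\nu P_\nu)=I_n$. Append $d$ columns to $L_\nu P_\nu$ to get a complex matrix $Q_\nu$ with $Q_\nu^\intercal D_{0,\nu}Q_\nu=I_N$. Set
$$X_\nu=Q_\nu^\intercal D_{1,\nu}Q_\nu,\qquad Y_\nu=Q_\nu^\intercal D_{2,\nu}Q_\nu.$$
Since $Q_\nu^\intercal=Q_\nu^{-1}D_{0,\nu}^{-1}$, these complex symmetric matrices commute. They are simultaneously diagonalizable by similarity, with joint eigenvalues $p_{b,\nu}$. Their top-left $n\times n$ blocks converge to $\operatorname{Diag}(x_i)$ and $\operatorname{Diag}(y_i)$. Their other blocks may be unbounded.

**Step 2: A limiting family of Lagrangians.** For $p=(x,y)\in\mathbb C^2$, let
$$K_\nu(p)=\begin{pmatrix}X_\nu-xI\\Y_\nu-yI\end{pmatrix}\in\mathbb C^{2N\times N}.$$
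We have $K_\nu^\intercal JK_\nu=[X_\nu,Y_\nu]=0$. The nullity of $K_\nu(p)$ is the number of indices $b$ with $p_{b,\nu}=p$. In particular, its range is Lagrangian whenever $p\notin\mathbb R^2$.

Split $\mathbb C^{2N}=\mathbb C^{2n}\oplus\mathbb C^{2d}$, where the first summand is spanned by the $e_i,f_i$ with $i\le n$. The $\mathbb C^{2n}$-components of the first $n$ columns of $K_\nu(p)$ converge to
$$v_i(p)=(x_i-x)e_i+(y_i-y)f_i\qquad(1\le i\le n).$$
The $\mathbb C^{2d}$-components of these columns form a matrix $R_\nu$ independent of $p$. Since the $v_i(p)$ span an isotropic subspace, $R_\nu^\intercal JR_\nu\to0$. Replace $K_\nu$ by $(I\oplus G_\nu)K_\nu$, with $G_\nu$ as in Lemma 4. This preserves isotropy and nullity, and now the first $n$ columns themselves converge to $v_1,\dots,v_n$.

The exterior product of the columns of $K_\nu(p)$ is a nonzero polynomial map $\mathbb C^2\to\bigwedge^N\mathbb C^{2N}$ of degree at most $N$. Let $\kappa_\nu$ be this map, scaled so that its coefficient vector has norm one. After passing to a subsequence, $\kappa_\nu\to\kappa\ne0$.

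Suppose $p$ is outside the spectrum and $\kappa(p)\ne0$. Then $\kappa(p)$ represents a Lagrangian containing $v_1(p),\dots,v_n(p)$. These vectors span a Lagrangian of $\mathbb C^{2n}$. Any Lagrangian of $\mathbb C^{2N}$ containing them is the direct sum of their span and a Lagrangian of $\mathbb C^{2d}$. Hence, outside the spectrum,
$$\kappa(p)=v_1(p)\wedge\dots\wedge v_n(p)\wedge\pi(p)\tag{4}$$
for a unique $\pi(p)\in\bigwedge^d\mathbb C^{2d}$.

The coordinates of $\pi$ are rational functions that are regular outside a finite subset of $\mathbb C^2$, so they are polynomials. Multiplying any one of them by $\prod_i(x_i-x)$ gives a coordinate of $\kappa$, up to sign. Therefore
$$\pi\ne0\qquad\text{and}\qquad\deg\pi\le d.$$
By continuity, (4) holds everywhere, and every nonzero value of $\pi$ represents a Lagrangian.

**Step 3: $\pi$ vanishes on $Z$.** Suppose $z_1$ is nonreal and $\pi(z_1)\ne0$. Choose a closed ball $\Omega$ centered at $z_1$ that avoids $\mathbb R^2$, the other $z_i$, and the zeros of $\pi$.

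Each $\kappa_\nu$ has no zero on $\Omega$, so it defines a null-homotopic map $\partial\Omega\to\mathrm{LG}(N)$. These maps converge uniformly to the map defined by $\kappa$, which is therefore null-homotopic too.

On the other hand, $v_2\wedge\dots\wedge v_n\wedge\pi$ has no zero on $\Omega$. We can thus deform this factor to its value at $z_1$, through Lagrangians of $\operatorname{span}\{e_i,f_i:i\ge2\}$. The map defined by $\kappa$ becomes the map of Lemma 5, a contradiction.

**Step 4: $\pi$ has a real zero.** Suppose $\pi(q_b)\ne0$ for all $b$. From $\kappa_\nu(p_{b,\nu})=0$ we get $\kappa(q_b)=0$. By (4), each $q_b$ belongs to the spectrum. Since $N>n$, two of them coincide. After relabeling, $q_1=q_2=z_1$.

By (4), the derivative of $\kappa$ at $z_1$ in the direction $(\alpha,\beta)$ is
$$-(\alpha e_1+\beta f_1)\wedge v_2(z_1)\wedge\dots\wedge v_n(z_1)\wedge\pi(z_1).$$
This is nonzero for every $(\alpha,\beta)\ne0$.

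If $p_{1,\nu}\ne p_{2,\nu}$ infinitely often, then $\kappa_\nu$ vanishes at two distinct points tending to $z_1$. The derivative of $\kappa$ then vanishes in a limiting secant direction. Otherwise, $K_\nu(p_{1,\nu})$ has nullity at least two for large $\nu$. All of its maximal minors then vanish to second order, and the derivative of $\kappa$ at $z_1$ is zero. Both cases are contradictory.

We conclude that a nonzero coordinate $f$ of $\pi$ vanishes on $Z\cup\{q_b\}$ for some $b$. This set is invariant under conjugation, so the coefficientwise real and imaginary parts of $f$ also vanish on it. Homogenizing a nonzero one to degree $d$ completes the proof. ∎

### 4.3 Consequences

**Corollary 1.** *Let $k\ge1$, and let $\delta$ be the least positive integer with $\delta(\delta+3)\ge4k$.*

1. *Every commuting triple with $2k$ nonreal joint eigenvalues, counted with multiplicity, satisfies $a(\mathcal A)\le\delta+1$.*
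2. *For a simple triple with general $Z$, we have $a(\mathcal A)=r(\mathcal A)=\delta$, with one exception. If $\delta(\delta+3)=4k$ and the unique curve of degree $\delta$ through $Z$ has no real point, then $a(\mathcal A)=r(\mathcal A)=\delta+1$.*

*Proof.* Let $I_e$ be the space of real forms of degree $e$ vanishing on $Z$. Its dimension is at least $\max\{0,\binom{e+2}2-2k\}$, with equality for general $Z$.

If $f,g\in I_e$ are independent, then $f/g$ is nonconstant, so some $f-cg$ changes sign. Thus, when $\dim I_e\ge2$, a nonempty open subset of $I_e$ consists of forms with a real projective zero. This always applies to $e=\delta+1$, and Theorem 2 gives part 1 for simple triples.

For general $Z$ and $e\in\{\delta,\delta+1\}$, the general member of $I_e$ is smooth by Lemma 3. Also $I_e=0$ for $e<\delta$. Theorems 1 and 2 now give part 2.

Finally, split an arbitrary commuting triple according to its joint generalized eigenspaces. The part with real eigenvalues is ASDC [17, Theorem 3]. The remaining part is twice the real part of a commuting triple of complex forms on $\mathbb C^k$, in which we may normalize $S$ to $I_k$. The variety of commuting pairs of complex symmetric matrices is irreducible [4], so pairs with simple joint eigenvalues are dense in it. The remaining part is therefore a limit of simple triples with $2k$ nonreal eigenvalues, and Lemma 1 completes part 1. ∎

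The exception does occur. For $k=7$, take $Z$ near general configurations on the quartics $x_1^4+x_2^4=\pm x_0^4$. This gives the values $4$ and $5$ on nonempty open sets.

For QCQPs, suppose that the quadratic parts have the same span as a simple triple with general $Z$. By Corollary 1, the program has an exact diagonal lifting with $2\sqrt k+O(1)$ additional variables, and small perturbations cannot reduce this number. For $k=1000$, the optimal lifting adds $62$ variables, whereas treating the conjugate pairs separately adds $1000$. We make no claim about its conditioning.

Next, Theorem 1 is optimal for any number of forms once an irreducible curve contains enough eigenvalues.

**Corollary 2.** *In Theorem 1, suppose that $\Gamma$ is irreducible and $|Z|>d(d-1)$. Then $a(\mathcal A)=r(\mathcal A)=d$.*

*Proof.* The case $d=1$ follows from continuity of eigenvalues. For $d\ge2$, replace $\mathcal A$ by three general real linear combinations of its members. This does not increase $a$. It projects the spectrum injectively to $\mathbb P^2$, and it maps $\Gamma$ onto an irreducible plane curve of degree $d$. By Bézout's theorem, no nonzero form of degree $d-1$ vanishes on the image of $Z$. Apply Theorem 2. ∎

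The hypotheses on real points in Theorems 1 and 2 cannot be made the same.

**Example 2.** Let $k\ge2$ and $z_i=(c_i,1,\mathrm i)$, with distinct real $c_i$. The set $Z$ is not collinear, and $x_1^2+x_2^2$ vanishes on $Z$ and at $(1,0,0)$. Hence $a(\mathcal A_Z)=2$.

However, $r(\mathcal A_Z)=k$. Covering $Z$ by $k$ real lines gives the upper bound. For the lower bound, discard from (1) the terms with $p_{b,1}=p_{b,2}=0$. Then $A_1+\mathrm iA_2=L^\intercal DL$, where $D$ is invertible of size at most $N$, and $\operatorname{rank}L=2k$ because $A_1$ is invertible. The left side has rank $k$, so Sylvester's rank inequality gives $k\ge4k-N$.

## 5 Any number of quadratic forms

A finite subset of a curve of degree $d$ has Hilbert function at most $d(t+1)$. We show that $Z$ always satisfies a bound of this kind, with $d$ proportional to $a(\mathcal A)$.

**Theorem 3.** *If $\mathcal A$ is simple, then $H_Z(t)\le10\,t\,a(\mathcal A)$ for every $t\ge1$.*

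### 5.1 Isotropic subspaces of diagonal forms

Regard $\mathbb C^m$ as an algebra under coordinatewise multiplication, with unit $\mathbf1$ and bilinear form $\sum_iv_iw_i$. For subspaces $E$ and $V$, let $EV$ be the span of their products. If $\mathbf1\in E$, call $V$ *$E$-isotropic* when $EV\subseteq V^\perp$. Its *defect* is then $m-2\dim V\ge0$.

We use Kneser's theorem for codes [14, Theorem 3.3]. It states, in particular, that
$$\dim V^2\ge2\dim V-\dim\operatorname{St}(V^2),\qquad\text{where }\operatorname{St}(V^2)=\{c:cV^2\subseteq V^2\}.\tag{5}$$

**Lemma 6.** *Suppose $V$ is $E$-isotropic with defect $\Delta$. Let $I$ be the set of coordinates that $E$ separates from every other coordinate. Then the projection of $E$ to $\mathbb C^I$ has dimension at most $2\Delta$.*

*Proof.* The unital subalgebra $\operatorname{St}(V^2)$ consists of the vectors that are constant on the blocks $I_b$ of some partition of the coordinates. Let $V_b$ and $E_b$ be the projections of $V$ and $E$ to $\mathbb C^{I_b}$. Then $V^2=\bigoplus_bV_b^2$, so $E_b\perp V_b^2$.

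Thus $V_b$ is $E_b$-isotropic, with some defect $\Delta_b\ge0$, and $\sum_b\Delta_b\le\Delta$. The stabilizer of $V_b^2$ in $\mathbb C^{I_b}$ is one-dimensional, so (5) gives
$$\dim E_b\le|I_b|-\dim V_b^2\le\Delta_b+1.$$
If $\Delta_b=0$, then $|I_b|\ge2$ and $E_b$ consists of constants, so $I_b\cap I=\emptyset$. Each remaining block contributes at most $\Delta_b+1\le2\Delta_b$. ∎

The next lemma adapts Petridis's argument [15].

**Lemma 7.** *Suppose $W$ is $U$-isotropic with defect $d$. For every $t\ge1$, there is a $U^t$-isotropic subspace with defect at most $(4t+1)d$.*

*Proof.* Put $n=\dim W$ and $\lambda=1/t$. Define
$$\varphi(X)=\dim UX-(1+\lambda)\dim X.$$
This function is submodular on subspaces and invariant under multiplication by invertible elements. Choose $X\subseteq W$ minimizing $\varphi$. Since $UW\subseteq W^\perp$ and $\dim W^\perp=n+d$, we have $\varphi(X)\le\varphi(W)\le d-\lambda n$.

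For any subspace $F$ and invertible $c$, minimality gives $\varphi(F\cap cX)\ge\varphi(X)$. Hence
$$\varphi(F+cX)\le\varphi(F)+\varphi(cX)-\varphi(F\cap cX)\le\varphi(F).$$
Each $U^j$ contains $\mathbf1$, so it has a basis of invertible elements. Adding the corresponding subspaces $cX$ one at a time shows that $\varphi(U^jX)\le d-\lambda n$.

Set $\varepsilon_j=\dim U^jX-n+td$. The last inequality says that $\varepsilon_{j+1}\le(1+\lambda)\varepsilon_j$. Since $\varepsilon_0\le\varepsilon_1$ and $X\subseteq W$, we obtain
$$0\le\varepsilon_0\le td,\qquad\varepsilon_t\le3\varepsilon_0.$$

The subspace $V=X\cap(U^tX)^\perp$ is $U^t$-isotropic. As $X\perp X$, its codimension in $X$ is at most $\varepsilon_t-\varepsilon_0\le2\varepsilon_0$. Therefore
$$\dim V\ge n-td-\varepsilon_0\ge n-2td.\qquad∎$$

*Proof of Theorem 3.* Let $d=a(\mathcal A)$ and $m=2n+d$. Write $A_j=\lim_\nu L_\nu^\intercal D_{j,\nu}L_\nu$, with real unit coefficient vectors $p_{b,\nu}\to q_b$. With $P$ as in (2), consider the $n$-dimensional subspaces
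$$W_\nu=\{(\xi,\ \mathrm iL_\nu P\xi):\xi\in\mathbb C^n\}\subseteq\mathbb C^m.$$
On $W_\nu$, the diagonal form $(P^\intercal A_jP)\oplus D_{j,\nu}$ takes the value
$$\xi^\intercal P^\intercal(A_j-L_\nu^\intercal D_{j,\nu}L_\nu)P\xi.$$
This tends to zero uniformly on the unit vectors of $W_\nu$. Let $W$ be a subsequential limit of the $W_\nu$ in the Grassmannian, and put $(y_1,\dots,y_m)=(z_1,\dots,z_n,q_1,\dots,q_{n+d})$. Then every form $\sum_iy_{i,j}w_i^2$ vanishes on $W$.

Rescale the $y_i$ so that some linear form equals $1$ on all of them, and compensate by rescaling the coordinates $w_i$. Let $U$ be the space of evaluations of linear forms at the $y_i$. Then $\mathbf1\in U$, and $W$ is $U$-isotropic with defect $d$.

Each point of $Z$ occurs exactly once among the $y_i$, because the spectrum is simple and the $q_b$ are real. Hence $U^t$ separates each corresponding coordinate from all the others. The projection of $U^t$ to these coordinates has dimension $H_Z(t)$. Lemmas 6 and 7 give $H_Z(t)\le2(4t+1)d\le10td$. ∎

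### 5.2 The general and worst cases

**Theorem 4.** *Let $s\ge2$, $k\ge1$ and $t=\lceil(2k\cdot s!)^{1/s}\rceil$. Every simple set of $s+1$ forms with $|Z|=2k$ satisfies $a(\mathcal A)\le t^{s-1}$. For general $Z$,*
$$\frac{k}{5t}\le a(\mathcal A)\le r(\mathcal A)\le t^{s-1}.$$
*Thus the worst-case value of $a$, and the general values of $a$ and $r$, are all $\Theta_s(k^{1-1/s})$.*

*Proof.* The polynomial $\binom{t+s}s-t^s/s!$ has nonnegative coefficients and is at least $s$ at $t=1$. Hence $\binom{t+s}s\ge2k+s$. For general $Z$ we therefore have $H_Z(t)=2k$, and Theorem 3 gives the lower bound.

Apply Lemma 3 to a general $Z$ together with a general real point. The space of forms vanishing on these $2k+1$ points is defined over $\mathbb R$, so the $s-1$ general forms may be chosen real. The resulting smooth curve has a real point, and hence infinitely many. Theorem 1 gives $r(\mathcal A)\le t^{s-1}$.

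Every $Z$ is a limit of general configurations, so the bound on $a(\mathcal A)$ holds for all $Z$ by Lemma 1. ∎

## 6 An obstruction with real eigenvalues

By [17, Theorems 1 and 3], nonsingular pairs and triples are ASDC exactly when they commute and have real eigenvalues. For larger sets, further polynomial conditions are necessary [17, Theorem 7]. One might expect that imposing *all* valid polynomial equations, together with reality of the eigenvalues, would be sufficient. Theorem 2 implies that it is not.

**Theorem 5.** *There is a set $\mathcal B\subseteq\mathbb S^{502}$ of $491$ matrices, containing an invertible matrix $S$, such that:*

1. *$S^{-1}\mathcal B$ consists of commuting matrices with real eigenvalues;*
2. *$\mathcal B$ is a limit of sets of real symmetric matrices that are simultaneously diagonalizable by complex ${}^\intercal$-congruence;*
3. *$\mathcal B$ is not ASDC.*

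A polynomial that vanishes on all tuples $(P^\intercal D_jP)_j$ with real $P$ and real diagonal $D_j$ also vanishes when these matrices are complex. By part 2, $\mathcal B$ therefore satisfies every polynomial equation valid for SDC sets of its size.

*Proof.* The idea is to place a triple with many nonreal eigenvalues inside the multiplication table of a nilpotent algebra.

Let $n=2k=496=\binom{32}2$ and choose a general $Z\subseteq\mathbb P^2$. No nonzero form of degree $30$ vanishes on $Z$, so Theorem 2 gives
$$a(\mathcal A_Z)>30.\tag{6}$$

Regard $\mathcal C=\mathbb C^k$ as a real algebra, with bilinear form $\langle u,w\rangle=2\operatorname{Re}\sum_iu_iw_i$. Normalize $z_{i,0}=1$, and put $g_j=(z_{i,j})_i\in\mathcal C$. Then $g_0=\mathbf1$, and $\mathcal A_Z$ consists of the forms $\langle g_jw,w\rangle$. For $\alpha\in\mathbb R^3$, write $g_\alpha=\sum_j\alpha_jg_j$. Define
$$U=\{u\in\mathcal C:\ \langle u,g_\alpha^2\rangle=0\text{ for all }\alpha\}.$$
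Since $Z$ lies on no conic, $U$ has codimension $6$.

On the space of triples $(\beta,w,\alpha)\in\mathbb R^3\oplus\mathcal C\oplus\mathbb R^3$, consider the quadratic forms
$$S=\langle w,w\rangle+2\alpha^\intercal\beta,\qquad B_u=2\langle ug_\alpha,w\rangle\quad(u\in U).$$
Let $\mathcal B$ consist of $S$ and the $B_u$ for $u$ in a basis of $U$.

**Part 1.** The operators $T_u=S^{-1}B_u$ satisfy
$$T_u(\beta,w,\alpha)=\big((\langle ug_j,w\rangle)_j,\ ug_\alpha,\ 0\big),$$
$$T_uT_{u'}(\beta,w,\alpha)=\big((\langle ug_j,u'g_\alpha\rangle)_j,\ 0,\ 0\big).\tag{7}$$
The right side of (7) is symmetric in $u$ and $u'$, and all triple products vanish. Hence the $T_u$ commute and are nilpotent.

**Part 2.** For $\epsilon>0$, set $B_u^\epsilon=B_u+\epsilon\langle uw,w\rangle$. Make the invertible real change of variables
$$w'=w+\frac{g_\alpha}\epsilon,\qquad\beta_j'=\beta_j-\frac{\langle w',g_j\rangle}\epsilon+\frac{\langle g_\alpha,g_j\rangle}{2\epsilon^2}.$$
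By the definition of $U$,
$$S=\langle w',w'\rangle+2\alpha^\intercal\beta',\qquad B_u^\epsilon=\epsilon\langle uw',w'\rangle.$$
These forms are all diagonal in the complex coordinates $w_i'$, $\bar w_i'$ and $\alpha_j\pm\beta_j'$. Now let $\epsilon\to0$.

**Part 3.** Suppose $\mathcal B$ is a limit of SDC sets $\{S_\nu,B_{u,\nu}\}$. Extend $B_{u,\nu}$ linearly to all $u\in U$, and put $T_{u,\nu}=S_\nu^{-1}B_{u,\nu}$ for large $\nu$.

For fixed $\nu$, these operators have a common real eigenbasis. Their eigenvalues are $502$ real linear functions of $u$, and every entry of $T_{u,\nu}^2$ is a real linear combination of the squares of these functions. By (7) with $\alpha=(1,0,0)$, the three forms $\langle g_ju,u\rangle$ are entries of $T_u^2$. Thus the restriction of $\mathcal A_Z$ to $U$ is a limit of triples represented by $502$ squares.

Let $\Pi$ be a projection of $\mathcal C$ onto $U$, and let $\phi_1,\dots,\phi_6$ be linear forms defining $U$. There are linear forms $\psi_{ij}$ such that
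$$\langle g_jw,w\rangle=\langle g_j\Pi w,\Pi w\rangle+\sum_{i=1}^6\phi_i(w)\psi_{ij}(w)\qquad(j=0,1,2).$$
Since
$$\phi_i\psi_{ij}=\lim_{\epsilon\to0}\frac{(\phi_i+\epsilon\psi_{ij})^2-\phi_i^2}{2\epsilon},$$
each $i$ requires at most four further squares in the limit. So $\mathcal A_Z$ is a limit of triples represented by $502+24=n+30$ squares. By Lemma 1, this contradicts (6). ∎

We have not tried to minimize the size of this example.
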